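# Mobile Edge Caching with Private Interests: A Water-Filling Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service provider (SP) that caches contents at the network edge can use an auction to decide what to store and what to charge. Cao, Zhang and Poor found the optimal auction when the SP knows which contents interest each user. It stores at most one content. A user of a shared cache, however, can deny her interest in a content and still receive it. We ask how much variety the cache then needs in order to pay for itself. We consider $m$ contents and $n$ i.i.d. users who cannot be excluded, with valuations in a bounded positive interval. For independent interests with popularities bounded away from one, and $\ln m=o(n)$, we determine the optimal revenue over all Bayesian mechanisms up to $o(n)$. It is given by a Kullback–Leibler water-filling equation with budget $\ln n$, and it is attained by a flat fee and an explicit split of the cache. For equally popular contents and a fixed delivery quality whose cost is positive and below the lowest satisfaction level, there is a sharp threshold at an explicit multiple of $\ln n$ contents. Revenue is linear above it and stretched-exponentially small below it. For equal popularities we also find the limiting optimal quality when the catalogue exceeds an explicit multiple of $\ln n$. Finally, we determine to first order how many i.i.d. public goods must be linked to escape the Mailath–Postlewaite impossibility theorem.

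**Index Terms.** Content caching, free riding, multidimensional mechanism design, water-filling.

## I. Introduction

Edge caching relieves the backhaul and shortens delays by storing contents close to their users. The SP pays to acquire and deliver these contents, and it must recover the expense from users whose benefits it does not observe.

Cao, Zhang and Poor [1] treated this as an optimal auction problem in the sense of Myerson [2]. Each user has a private valuation and a publicly known set of contents that interest her. Their optimal auction stores at most one content. Let $\theta$ be the delivery quality, $h(\theta)$ its unit cost, $\underline a$ the lowest valuation and $q_i$ the popularity of content $i$. For many users, they find that the revenue and the optimal quality are

$$
\mathrm{ER}\approx n\,(\theta\underline a-h(\theta))^+\max_i q_i,\qquad \theta^*=(h')^{-1}(\underline a). \tag{1}
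$$

This revenue depends on the SP knowing whom to bill. If interests are reported by the users, anyone can report an empty set, pay nothing and almost certainly receive the same content. A varied cache offers a possible remedy, because a claim to like none of many contents is seldom true. Variety also displaces the most popular content. It is therefore natural to ask how much variety is needed and how the cache should be divided.

Types are now multidimensional, so Myerson's method no longer applies. We retain the rest of the large-population model of [1], including the absence of exclusion. Our contributions are as follows.

- For any joint law of a user's valuation and interests, we bound the optimal revenue on both sides by a single lower-tail benchmark, evaluated at two tail probabilities (Theorem 1).
- For independent interests with popularities bounded away from one and $\ln m=o(n)$, we give an explicit auction that is optimal up to $o(n)$. If $m=O(\ln n)$ and revenue is linear, its expected cache split is asymptotically the only optimal one (Theorem 2).
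- For equal popularities and $0<h(\theta)<\theta\underline a$, we locate the critical catalogue size and find the exact stretched-exponential exponent below it (Theorem 3). The proof also applies to classical i.i.d. public goods (Corollary 2).
- For equal popularities, we find the limiting optimal quality above an explicit catalogue size. Below that size, we find the exponent of the optimal revenue under quadratic cost (Theorem 4).

### A. Related Work

Free riding on a single public good is well understood. Rob [3] and Mailath and Postlewaite [4] showed that provision collapses in large populations when the cost per person exceeds the lowest valuation. Al-Najjar and Smorodinsky [5] explained this through bounds on individual influence. Hellwig [6] treated costs that do not grow with $n$, and Xi and Xie [7] located the boundary at costs of order $\sqrt n$. Revenue from a single project was studied by Kleinberg and Yuan [8] and by Gopalan, Nisan and Roughgarden [9].

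Armstrong [10] and Bakos and Brynjolfsson [11] showed that bundling averages out private information. Jackson and Sonnenschein [12] used this effect to link decisions. Closest to our work, Fang and Norman [13] proved that a Groves mechanism with a veto stage is approximately efficient once sufficiently many independent decisions are linked. We take the idea of combining a bundle with a veto from this literature. We add the weights of the bundle, the number of goods it needs, and a matching converse over all Bayesian mechanisms. We know of no earlier matching bounds on this number. Norman [14] proved that fixed fees are asymptotically optimal in a different setting, where users can be excluded.

Our upper bounds average incentive constraints to form virtual valuations, as in Cai, Devanur and Weinberg [15].

Section II formulates the problem and Section III contains the results. Section IV evaluates the formulas and Section V concludes.

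## II. System Model and Problem Formulation

### A. System Model

There are $m$ contents and $n\ge2$ users with i.i.d. private types $\omega_1,\dots,\omega_n$. A type $\omega=(t,s)$ consists of a valuation $t$ and an interest vector $s\in\{0,1\}^m$. The valuation has distribution $F$ on $[\underline a,\overline a]\subset(0,\infty)$, where $\underline a$ is the lowest point of its support. No regularity of $F$ is assumed. The popularity vector is $q=\mathbb E s$.

The SP chooses cache fractions in $\Delta=\{p\ge0:\sum_i p_i\le1\}$ and a quality $\theta>0$. A user has value vector $v=\theta t s$, and her utility from paying $x$ is $v\cdot p-x$. Serving her costs $h(\theta)\,s\cdot p$, where $h(\theta)\ge0$. Acquiring the contents costs $r\cdot p$, where $0\le r_i\le\overline r$.

As in [1], all users share the same $p$, payments depend only on reports, and the outside option is zero. In particular, the SP can neither block a user nor bill her for observed requests.

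### B. Problem Formulation

A mechanism maps the reported types to $p\in\Delta$ and to integrable payments $x_1,\dots,x_n$. Utilities are linear, so this includes randomized mechanisms. Let $\widetilde p_j(\omega)$ and $\widetilde x_j(\omega)$ be the expected allocation and payment when user $j$ reports $\omega$ and the others are truthful. Put

$$U_j(\omega)=v(\omega)\cdot\widetilde p_j(\omega)-\widetilde x_j(\omega).$$

The mechanism is *feasible* if it satisfies incentive compatibility (IC) and individual rationality (IR):

$$
U_j(\omega)\ge U_j(\omega')+\big(v(\omega)-v(\omega')\big)\cdot\widetilde p_j(\omega'),\qquad U_j(\omega)\ge0, \tag{2}
$$

for all $j,\omega,\omega'$. Its expected revenue, net of costs, is

$$
\mathrm{ER}=\mathbb E\Big[\sum_j x_j-r\cdot p-h(\theta)\sum_j s(\omega_j)\cdot p\Big].
$$

Let $\mathrm{ER}^*(\theta)\ge0$ be the supremum over feasible mechanisms. We write $\overline p=\mathbb Ep$ and call $\sum_i\overline p_i$ the *occupancy*. We abbreviate

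$$h=h(\theta),\qquad b=\theta\overline a,\qquad \gamma=\frac{h}{\theta\underline a}.$$

If $h\ge b$, then IR gives $\mathrm{ER}^*=0$. We therefore assume $h\le b$. In asymptotic statements $n\to\infty$, while $F$, $\overline r$ and the function $h(\cdot)$ are fixed. The catalogue may vary with $n$.

## III. Optimal Auction Design

We first derive general bounds, and then match them for independent interests. We next study the critical catalogue size and finally optimize the quality.

### A. Bounds for Arbitrary Interest Distributions

Call a function $\rho\ge0$ of one type a *density* if $\mathbb E\rho=1$. A user can always submit a false report drawn according to $\rho$. This limits the revenue as follows.

**Lemma 1.** *For a density $\rho$, let $z=v-hs+\rho\,(v-\mathbb Ev)$. Then $\mathbb Ez=\mathbb E[\rho v]-hq$ and $|z_i|\le b(1+\rho)$. Every feasible mechanism satisfies*

$$
\mathrm{ER}\le\mathbb E\Big[\sum_j z(\omega_j)\cdot p\Big]-\sum_j\mathbb E[\rho U_j].
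$$

*Proof.* See Appendix A. ∎

The next lemma limits what the SP gains by adapting $p$ to the reports. Write $\max_i^+X_i=\max\{0,X_1,X_2,\dots\}$, so that $X\cdot p\le\max_i^+X_i$ for $p\in\Delta$.

**Lemma 2.** *Let $\rho\le T$ be a density. Let $\xi$ be an $\mathbb R^d$-valued function of the type with $|\xi_i|\le b(1+\rho)$, and let $X=\sum_j(\xi(\omega_j)-\mathbb E\xi)$. Then*

$$
\mathbb E\max{}_i^+X_i\le8b\sqrt{nT\ln(d+1)}, \tag{3}
$$

*and, for $0<\eta\le b$,*

$$
\mathbb E\max{}_i^+(X_i-n\eta)\le\frac{8b^2T}{\eta}\ln\Big(1+d\,e^{-n\eta^2/(16b^2T)}\Big). \tag{4}
$$

*Proof.* See Appendix B. ∎

Our lower bounds use a simple class of mechanisms.

**Definition 1.** For $p\in\Delta$ and $0\le\pi\le b$, the *flat-fee auction* $(p,\pi)$ caches $p$ and charges everyone $\pi$ if every report satisfies $v\cdot p\ge\pi$. Otherwise it caches nothing and charges nothing.

**Proposition 1.** *In a flat-fee auction, truthful reporting is a dominant strategy and never gives negative utility. With $\delta=\mathbb P(v\cdot p<\pi)$,*

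$$
\mathrm{ER}\ge(1-\delta)^{n-1}\big[n(\pi-hq\cdot p)-nb\delta-\overline r\big]. \tag{5}
$$

*Proof.* A report matters only if all other users accept the fee. It then selects between the utilities $v\cdot p-\pi$ and $0$, and the truthful report selects the larger.

Expected payments are $(1-\delta)^n n\pi$. Expected acquisition costs are at most $(1-\delta)^{n-1}\overline r$. A user is served only if the others accept, so her expected delivery cost is at most $(1-\delta)^{n-1}hq\cdot p$. Combining these with $\pi\le b$ gives (5). ∎

For $T>1$, define

$$
\pi_T(p)=\inf_{\rho\le T}\mathbb E[\rho\,v\cdot p],\qquad \Phi(T)=\max_{p\in\Delta}\{\pi_T(p)-hq\cdot p\},
$$

where the infimum is over densities. Thus $\pi_T(p)$ is the average value of the cache to the least satisfied fraction $1/T$ of types. It is a conditional value at risk in the sense of [16].

**Theorem 1.** *For every type distribution and every $T>1$,*

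$$
\Big(1-\frac1T\Big)^{n-1}\Big[n\Phi(T)-\frac{nb}T-\overline r\Big]\le\mathrm{ER}^*\le n\Phi(T)+8b\sqrt{nT\ln(m+1)}.
$$

*A flat-fee auction earns at least the lower bound.*

*Proof.* By Lemma 1, IR and (3), every feasible mechanism and every density $\rho\le T$ satisfy

$$\mathrm{ER}\le n(\mathbb E[\rho v]-hq)\cdot\overline p+8b\sqrt{nT\ln(m+1)}.$$

Taking the infimum over $\rho$ gives the upper bound.

For the lower bound, let $p$ attain $\Phi(T)$ and let $\pi=\pi_T(p)$. Then $\mathbb P(v\cdot p<\pi)<1/T$. Otherwise, conditioning on this event would give a density $\rho\le T$ with $\mathbb E[\rho\,v\cdot p]<\pi$. Now apply (5), or use $(p,\pi)=(0,0)$ if the claimed bound is negative. ∎

The lower bound is useful for $T\gg n$, and the upper bound for $T\ll n/\ln m$.

**Remark 1.** With correlated interests, the factor $\ln m$ is needed and flat fees can be far from optimal. Let $t=\theta=1$, with no costs and contents $0,1,\dots,m$, where $m\to\infty$ and $\ln m=o(n)$. Fix a small $\epsilon>0$ and put $k=\ln m/(4\ln(1/\epsilon))$. With probability $1-k/n$, a user likes only content $0$. Otherwise she is *rare*, and likes each of $1,\dots,m$ independently with probability $\epsilon$.

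Conditioning on rare users gives $\Phi(n/k)\le\epsilon$. By Markov's inequality, a rare user refuses any fee above $2\epsilon$ with probability at least $1/2$. Flat fees therefore earn at most $(2\epsilon+o(1))n$.

Instead, let the SP seek a content $i\ge1$ common to all rare reports. If one exists, it splits the cache equally between $0$ and $i$ and charges everyone $1/2$. Otherwise it does nothing. Truthful reports give utility zero and no report gives more, so this mechanism is feasible. With probability tending to one there are at most $2k$ rare users, and a common content then exists with probability at least $1-(1-m^{-1/2})^m$. The revenue is $(1/2-o(1))n$.

### B. Asymptotically Optimal Auction with Fixed Delivery Quality

We now adopt the popularity model of [1], with popularities bounded away from one.

**Assumption 1.** The variables $t,s_1,\dots,s_m$ are independent, and $0<q_i\le\overline q$ for a constant $\overline q<1$.

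Let $D(y\|q)=y\ln\frac yq+(1-y)\ln\frac{1-y}{1-q}$. Define the *water level* $W$ by

$$
y_i(w)=\min\{q_i,\;w+\gamma q_i\},\qquad
W(\gamma,L)=\min\Big\{w\ge0:\sum_iD(y_i(w)\|q_i)\le L\Big\}. \tag{6}
$$

The sum is continuous and nonincreasing in $w$, and it vanishes at $w=1$. Hence $W$ is well defined and can be found by bisection.

**Definition 2.** Given $L>0$, let $w=W(\gamma,L)$ and $y_i=y_i(w)$. If $w=0$, the *water-filling auction with budget $L$* does nothing. Otherwise it is the flat-fee auction with

$$
\lambda_i=\ln\frac{q_i(1-y_i)}{y_i(1-q_i)},\qquad p_i^*=\frac{\lambda_i}{\sum_k\lambda_k},\qquad \pi^*=\theta\underline a\;y\cdot p^*. \tag{7}
$$

When $w>0$, the sum in (6) equals $L$, so some $\lambda_i$ is positive. The contents stored are exactly those with $(1-\gamma)q_i>w$.

**Proposition 2.** *Under Assumption 1, for $\epsilon\in(0,1)$, the water-filling auction with budget $L=\ln(n/\epsilon)$ earns*

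$$
\mathrm{ER}\ge(1-\epsilon)\,n\theta\underline a\,W(\gamma,L)-b-\overline r. \tag{8}
$$

*Proof.* Assume $w>0$. Since $t\ge\underline a$, a user refuses the fee only if $\lambda\cdot s<\lambda\cdot y$. We have $1-q_i+q_ie^{-\lambda_i}=(1-q_i)/(1-y_i)$, so Markov's inequality gives

$$
\delta\le e^{\lambda\cdot y}\prod_i\frac{1-q_i}{1-y_i}=e^{-\sum_iD(y_i\|q_i)}=\frac\epsilon n.
$$

Every stored content has $y_i=w+\gamma q_i$, so $\pi^*-hq\cdot p^*=\theta\underline aw$. Substitute into (5). ∎

For the converse, a user pretends that her interests were drawn with the smaller probabilities $y_i$. The next lemma bounds how unusual such a report is.

**Lemma 3.** *Under Assumption 1, let $H$ be a set of contents, let $L>0$, and suppose $0\le y_i\le q_i$ and $\sum_{i\in H}D(y_i\|q_i)\le L$. For each $\delta\in(0,1)$ there is a density $\rho_1$, depending only on $s_H=(s_i)_{i\in H}$, such that*

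$$
\rho_1\le\frac1{1-\delta}\exp\Big(L+\sqrt{\tfrac{2L}{(1-\overline q)\delta}}\Big),\qquad \mathbb E[\rho_1s_i]\le\frac{y_i}{1-\delta}\quad(i\in H).
$$

*Proof.* See Appendix C. ∎

Using this density directly in Theorem 1 would multiply $\ln m$ by a large $T$. We avoid this by making the user deviate in two steps.

**Proposition 3.** *Under Assumption 1, let $\epsilon\in(0,1)$, and suppose $0\le y_i\le q_i$ and $\sum_iD(y_i\|q_i)\le(1-\epsilon)\ln n$. Every feasible mechanism satisfies*

$$
\mathrm{ER}\le n\big((1+\epsilon)\theta\underline a\,y-hq\big)\cdot\overline p+R,\qquad R=Cb\big(\sqrt{n\ln(m+1)}+n^{1-\epsilon/3}\big), \tag{9}
$$

*where $C$ depends only on $\epsilon$, $F$ and $\overline q$.*

*Proof.* Choose $\delta$ with $(1+\delta)/(1-\delta)=1+\epsilon$. Let $\rho_0$ be the density that conditions on $t\le(1+\delta)\underline a$. It is bounded by the constant $T_0=1/F((1+\delta)\underline a)$.

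Let $H=\{i:q_i-y_i\ge1/n\}$. Pinsker's inequality $D(y\|q)\ge2(q-y)^2$ gives $|H|\le n^2\ln n$. Take $\rho_1$ from Lemma 3 with $L=(1-\epsilon)\ln n$. It is bounded by some $T_1=O(n^{1-3\epsilon/4})$.

The first deviation is that of Lemma 1 with $\rho=\rho_0$. For the second, draw $\omega=(t,s)$ with density $\rho_0$. Form $\omega'$ by replacing only $s_H$ with an independent draw $s'_H$ of density $\rho_1$. Then $\omega'$ has density $\rho_0\rho_1$ and is independent of $s_H$. By (2),

$$U_j(\omega)\ge\theta t\sum_{i\in H}(s_i-s_i')\,\widetilde p_{j,i}(\omega').$$

Taking expectations gives $\mathbb E[\rho_0U_j]\ge-\mathbb E[\xi(\omega_j)\cdot p]$, where

$$\xi_i=\rho_0\rho_1\,\theta t\,(s_i-q_i)\,\mathbf 1\{i\in H\}.$$

Lemma 1 now gives $\mathrm{ER}\le\mathbb E\big[\sum_j(z+\xi)(\omega_j)\cdot p\big]$. Apply (3) separately to $z$ and to the coordinates of $\xi$ in $H$:

$$
\mathrm{ER}\le n\,\mathbb E[z+\xi]\cdot\overline p+8b\sqrt{nT_0\ln(m+1)}+8b\sqrt{nT_0T_1\ln(|H|+1)}.
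$$

The last term is $O(b\,n^{1-\epsilon/3})$. Put $t_0=\mathbb E[\rho_0t]\le(1+\delta)\underline a$. For every $i$,

$$
\mathbb E[z_i+\xi_i]=\theta t_0\,\mathbb E[\rho_1s_i]-hq_i\le(1+\epsilon)\theta\underline ay_i-hq_i+\frac bn.
$$

For $i\in H$ this follows from Lemma 3. For $i\notin H$ it follows from $\mathbb E[\rho_1s_i]=q_i<y_i+1/n$. This proves (9). ∎

Propositions 2 and 3 give our main result.

**Theorem 2.** *Suppose Assumption 1 holds and $\ln m=o(n)$.*

*(i) Uniformly over popularities and over bounded sets of $\theta$,*

$$
\boxed{\ \mathrm{ER}^*(\theta)=n\,\theta\underline a\;W(\gamma,\ln n)+o(n).\ } \tag{10}
$$

*The water-filling auction with budget $\ln(n\ln n)$ attains this value.*

*(ii) Suppose also that $\theta$ is fixed, $m=O(\ln n)$, and $W(\gamma,\ln n)$ is bounded away from zero. Let $p^*$ be given by (7) with $L=\ln n$. Then every sequence of feasible mechanisms with $\mathrm{ER}\ge\mathrm{ER}^*-o(n)$ satisfies $\|\overline p-p^*\|_1\to0$.*

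*Proof.* (i) By convexity,

$$D\big((1-\epsilon)y_i+\epsilon q_i\,\big\|\,q_i\big)\le(1-\epsilon)D(y_i\|q_i). \tag{11}$$

Also $q_i\ge y_i(w+\epsilon)\ge(1-\epsilon)y_i(w)+\epsilon q_i$. Hence $W(\gamma,(1-\epsilon)L)\le W(\gamma,L)+\epsilon$, and so $W(\gamma,\ln(n\ln n))\ge W(\gamma,\ln n)-o(1)$. The lower bound follows from (8) with $\epsilon=1/\ln n$.

Next, take any $0\le y\le q$ with $\sum_iD(y_i\|q_i)\le\ln n$. By (11), Proposition 3 applies to $(1-\epsilon)y+\epsilon q$. Note that $(1+\epsilon)((1-\epsilon)y_i+\epsilon q_i)\le y_i+2\epsilon$. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain

$$
\mathrm{ER}\le n\theta\underline a\,(y-\gamma q)\cdot\overline p+o(n), \tag{12}
$$

uniformly in $y$, $q$, the mechanism and bounded $\theta$. Choosing $y=y(w)$ with $w=W(\gamma,\ln n)$ gives

$$\mathrm{ER}\le n\theta\underline a\,w\sum_i\overline p_i+o(n), \tag{13}$$

which proves (10).

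(ii) Write $L=\ln n$, and choose constants $K$ and $w_0>0$ with $m\le KL$ and $w\ge w_0$. By (13), $\sum_i\overline p_i\to1$. Let $A=\{i:\overline p_i>p_i^*\}$ and write $p(A)=\sum_{i\in A}p_i$. It suffices to prove that $\overline p(A)-p^*(A)\to0$.

Let $g_i(u)=D(\min\{q_i,u\}\|q_i)$ and $u_i=w+\gamma q_i$. Then $g_i'(u_i)=-\lambda_i$. On $[w_0/2,\infty)$, the derivative $g_i'$ is Lipschitz with constant $G=2/(w_0(1-\overline q))$. Convexity gives $D(y_i\|q_i)\le\lambda_i(q_i-y_i)\le\lambda_i$, so $\sum_i\lambda_i\ge L$.

For a small constant $\eta>0$, set

$$e_i=\eta\big(p^*(A)-\mathbf 1\{i\in A\}\big)+2KG\eta^2,$$

so that $|e_i|\le2\eta\le w_0/2$. Since $\lambda$ is proportional to $p^*$, we have $\lambda\cdot e=2KG\eta^2\sum_i\lambda_i$. Therefore

$$
\sum_ig_i(u_i+e_i)\le L-2KG\eta^2\sum_i\lambda_i+2mG\eta^2\le L.
$$

Thus (12) applies to the vector with coordinates $\min\{q_i,u_i+e_i\}$. It yields

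$$
w-o(1)\le\sum_i(w+e_i)\overline p_i\le w-\eta\big(\overline p(A)-p^*(A)\big)+2KG\eta^2.
$$

Hence $\limsup\,(\overline p(A)-p^*(A))\le2KG\eta$. Let $\eta\to0$. ∎

**Remark 2.** The revenue in (1) equals $n\theta\underline a\,W(\gamma,0)$. To first order, making interests private therefore changes the divergence budget from $0$ to $\ln n$. The SP must tolerate interest patterns that occur about once in $n$ users, and anyone may claim such a pattern. As in (1), the valuation distribution matters only through $\underline a$.

The bounds (8) and (9) are also sharp for Zipf popularities, where the revenue per user tends to zero.

**Corollary 1.** *Under Assumption 1, let $q_i=q_1i^{-\sigma}$ with fixed $q_1,\sigma\in(0,1)$, and fix $\theta$ with $\gamma<1$. Suppose $m\le n^{O(1)}$ and $m/(\ln n)^{1/(1-\sigma)}\to\infty$. Then*

$$
\mathrm{ER}^*\sim nq_1(\theta\underline a-h)\Big(\frac{q_1J(\gamma)}{\ln n}\Big)^{\sigma/(1-\sigma)},
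$$

*where $J(\gamma)=\int_0^1x^{-\sigma}\psi\big(\gamma+(1-\gamma)x^\sigma\big)\,dx$ and $\psi(u)=u\ln u-u+1$.*

*Proof.* Uniformly in $u\in[0,1]$, we have $D(uq_i\|q_i)=q_i\psi(u)+O(q_i^2)$. At the level $w=(1-\gamma)q_1k^{-\sigma}$, with $k\le m$ and $k\to\infty$, the sum in (6) is therefore

$$
\sum_{i\le k}q_i\,\psi\big(\gamma+(1-\gamma)(i/k)^\sigma\big)+o(k^{1-\sigma})\sim q_1J(\gamma)k^{1-\sigma}.
$$

The Riemann sum converges because the integrand is monotone and integrable. So for $L=\Theta(\ln n)$,

$$W(\gamma,L)\sim(1-\gamma)q_1\big(q_1J(\gamma)/L\big)^{\sigma/(1-\sigma)}.$$

Proposition 3, applied to the vector defined by (6) with $\gamma/(1+\epsilon)$ in place of $\gamma$, gives

$$\mathrm{ER}^*\le(1+\epsilon)\,n\theta\underline a\,W\big(\tfrac{\gamma}{1+\epsilon},(1-\epsilon)\ln n\big)+R.$$

Here $R$ is negligible. Combine this with (8), and let $\epsilon\to0$ using the continuity of $J$. ∎

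### C. The Critical Catalogue Size

In this subsection and the next, every content has the same fixed popularity $q_0\in(0,1)$.

We use Cramér's theorem [17] in the following form. Let $V$ be the average of $m$ i.i.d. copies of a bounded variable $Y$. For $\operatorname{ess\,inf}Y<u<\mathbb EY$,

$$\mathbb P(V\le u)=e^{-m(I(u)+o(1))},\qquad I(u)=\sup_\tau\{\tau u-\ln\mathbb Ee^{\tau Y}\},$$

and $I$ is positive and continuous on this interval. If $Y$ is Bernoulli$(q_0)$, then $I(u)=D(u\|q_0)$.

**Theorem 3.** *Under Assumption 1 with $q_i=q_0$, fix $\theta$ with $0<\gamma<1$. Let $m/\ln n\to\beta\in(0,\infty)$ and put $\kappa=\beta D(\gamma q_0\|q_0)$.*

*(i) If $\kappa>1$, a flat-fee auction fills the cache with probability tending to one and earns $\Omega(n)$.*

*(ii) If $\kappa<1$, then $\mathrm{ER}^*=\exp(-n^{1-\kappa+o(1)})$. The supremum of the occupancy over feasible mechanisms with $\mathrm{ER}\ge0$ is also $\exp(-n^{1-\kappa+o(1)})$.*

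*Proof.* Let $V=\frac1m\sum_iv_i$ and $c=hq_0$. We always have $t\ge\underline a$, and for each $\epsilon>0$ the event $t\le(1+\epsilon)\underline a$ has fixed positive probability. Cramér's theorem applied to the $s_i$ therefore gives, for $0<u<\theta\underline aq_0$,

$$
\mathbb P(V\le u)=n^{-\kappa(u)+o(1)}, \tag{14}
$$

where $\kappa(u)=\beta D\big(u/(\theta\underline a)\,\|\,q_0\big)$. This function is positive and continuous, and $\kappa(c)=\kappa$.

Take $u$ slightly above $c$, and use the flat fee $u$ with $p_i=1/m$. The refusal probability satisfies $\delta\le n^{-\kappa(u)+o(1)}\to0$. The bracket in (5) is $\Omega(n)$, and the cache is filled with probability $(1-\delta)^n\ge e^{-2n\delta}$. This proves (i). Letting $u\downarrow c$ proves both lower bounds in (ii).

For the upper bounds, take $u$ slightly below $c$, so that $\kappa(u)<1$. Let $\rho$ condition on $V\le u$. It is bounded by $T=n^{\kappa(u)+o(1)}$. By symmetry, $\mathbb E[\rho v_i]=\mathbb E[\rho V]\le u$. Hence $\mathbb Ez_i\le-2\eta$, where $\eta=(c-u)/2$. Lemma 1, IR and (4) with $\xi=z$ give

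$$
\mathrm{ER}+n\eta\sum_i\overline p_i\le\mathbb E\max{}_i^+(X_i-n\eta)\le\frac{8b^2Tm}{\eta}\,e^{-n\eta^2/(16b^2T)}.
$$

The right side is $\exp(-n^{1-\kappa(u)+o(1)})$. Let $u\uparrow c$. ∎

The same argument locates the boundary between the impossibility result of [4] and the linking result of [13], for i.i.d. goods.

**Corollary 2.** *Consider $m$ non-excludable public goods, each costing $nc$, and $n$ agents with additive values. The values are i.i.d. across agents and goods, distributed as a fixed $Y\in[0,1]$ with $\operatorname{ess\,inf}Y<c<\mathbb EY$. Let $m/\ln n\to\beta\in(0,\infty)$, and consider IC and IR mechanisms with no expected deficit.*

*If $\beta I(c)>1$, all goods can be provided with probability tending to one. If $\beta I(c)<1$, the supremum of the expected fraction of goods provided is $\exp(-n^{1-\beta I(c)+o(1)})$.*

*Proof.* Divide utilities and costs by $m$, so that outcomes lie in $[0,1/m]^m\subset\Delta$. Let $v$ be the agent's value vector, and take $s\equiv(1,\dots,1)$, $h=c$, $r=0$ and $b=1$. Lemmas 1 and 2 and Proposition 1 remain valid, since their proofs use only $v\in[0,b]^m$ and $s\in[0,1]^m$. Cramér's theorem gives (14) with $\kappa(u)=\beta I(u)$ for $u$ near $c$. The rest of the proof of Theorem 3 is unchanged. ∎

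### D. Optimal Determination of the Delivery Quality

**Assumption 2.** The cost function is differentiable and strictly convex, with $h(0)=h'(0)=0$ and $h'(\theta)\to\infty$ as $\theta\to\infty$.

For $\beta\in(0,\infty]$, put $\kappa_0=\beta\ln\frac1{1-q_0}$. When $\kappa_0>1$, let $y_\beta$ be the unique solution in $(0,q_0]$ of $D(y\|q_0)=1/\beta$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold with $q_i=q_0$. Let $\ln m=o(n)$ and $m/\ln n\to\beta\in(0,\infty]$.*

*(i) If $\kappa_0>1$, then*

$$\frac1n\sup_\theta\mathrm{ER}^*(\theta)\to\max_\theta\{\theta\underline ay_\beta-q_0h(\theta)\}>0.$$

*Every sequence of qualities that is optimal up to $o(n)$ converges to*

$$
\theta^*=(h')^{-1}\big(\underline a\,y_\beta/q_0\big). \tag{15}
$$

*(ii) If $\kappa_0<1$ and $h(\theta)=\alpha\theta^2$, then $\sup_\theta\mathrm{ER}^*(\theta)=n^{\kappa_0+o(1)}$.*

*Proof.* (i) Only the bounded set $\{\theta:h(\theta)\le\theta\overline a\}$ matters. For large $n$, (6) gives $W(\gamma,\ln n)=(y_{m/\ln n}-\gamma q_0)^+$. By Theorem 2, $\mathrm{ER}^*(\theta)/n$ converges uniformly to $(\theta\underline ay_\beta-q_0h(\theta))^+$. By Assumption 2, this continuous function has a positive maximum, attained only at (15).

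(ii) Let $\mu=(1-q_0)^m=n^{-\kappa_0+o(1)}$ be the probability that $s=0$. Let $\rho$ condition on this event, so that $T=1/\mu$ and $\mathbb Ez_i=-hq_0$. Lemma 1, IR and (4) with $\eta=hq_0$ give

$$
\mathrm{ER}^*(\theta)\le\frac{8\overline a^2\ln(m+1)}{\alpha q_0(1-q_0)^m}\qquad\text{for all }\theta,\ n,\ m. \tag{16}
$$

For the lower bound, let $k$ be a mode of $B\sim\mathrm{Bin}(n-1,\mu)$. Split the cache equally if at most $k$ users report $s=0$, and leave it empty otherwise. If exactly $k$ users do so, charge every other user $\theta\underline a/m$. Charge nothing in all other cases.

A user's report affects her utility only if exactly $k$ others report $s=0$. She then chooses between an empty cache and a full cache at price $\theta\underline a/m$. Every type with $s\ne0$ values the full cache at no less than this price, and a type with $s=0$ values it at zero. The mechanism is therefore feasible.

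By Chebyshev's inequality, $\mathbb P(B=k)\ge\frac{3/4}{4\sqrt{n\mu}+1}$. Since $n\mu\to\infty$ and $\mu\to0$, there is a constant $c_1>0$ such that, for large $n$,

$$
\mathrm{ER}\ge\frac{c_1\theta}m\sqrt{\frac n\mu}-nq_0\alpha\theta^2-\overline r.
$$

Maximizing over $\theta$ gives $c_1^2/(4q_0\alpha m^2\mu)-\overline r=n^{\kappa_0+o(1)}$, which matches (16). ∎

**Remark 3.** The quality (15) is strictly below that in (1) for finite $\beta$, and equals it for $\beta=\infty$. For a fixed catalogue of equally popular contents and quadratic cost, (16) shows that total revenue stays bounded as $n$ grows, even at the best quality.

## IV. Numerical Results

We evaluate the limiting formulas with $\underline a=1$ and $h(\theta)=0.1\theta^2$, the parameters used in [1]. The entries are limits as $n\to\infty$, not simulations of finite systems.

First let $q_0=1/2$. With optimized quality, the transition to linear revenue occurs at $m\approx1.44\ln n$. If the SP keeps the quality $\theta=5$ prescribed by (1), it occurs only at $m\approx7.64\ln n$. Theorem 4 gives the following values.

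| $m/\ln n$ | Optimal quality | Revenue per user | Share of revenue (1) |
|---|---|---|---|
| 2.72 | 1 | 0.05 | 4% |
| 5.19 | 2 | 0.20 | 16% |
| 12.15 | 3 | 0.45 | 36% |
| 49.7 | 4 | 0.80 | 64% |
| $\infty$ | 5 | 1.25 | 100% |

Next fix $\theta=2$ and take three equally large classes of contents, with popularities $0.7$, $0.5$ and $0.4$. Formula (1) gives $1.12$ per user, earned from a single content. Theorem 2 gives the following values.

| Contents per class | Revenue per user | Cache shares of the classes |
|---|---|---|
| $2.57\ln n$ | 0.40 | 52%, 29%, 19% |
| $11.06\ln n$ | 0.72 | 84%, 16%, 0% |

With the smaller catalogue, the SP needs the least popular class for variety. With the larger one, the two more popular classes provide enough.

## V. Conclusion

We have studied the caching auction when users can misreport their interests and cannot be excluded. For independent interests with popularities bounded away from one and subexponential catalogues, a water-filling split with a flat fee is optimal up to $o(n)$ among all Bayesian mechanisms. For equal popularities, the catalogue needed for linear revenue is logarithmic in the population, with an explicit constant. The exact optimum at finite $n$, the behaviour at $\kappa=1$, and exponentially large catalogues remain open.

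## Appendix A: Proof of Lemma 1

The formula for $\mathbb Ez$ follows from $\mathbb E\rho=1$. The bound on $|z_i|$ holds because $v_i$, $\mathbb Ev_i$ and $hs_i$ all lie in $[0,b]$.

In (2), draw $\omega$ from the prior and, independently, $\omega'$ with density $\rho$. Taking expectations gives

$$
\mathbb EU_j\ge\mathbb E[\rho U_j]+\mathbb E\big[\rho(\omega_j)(\mathbb Ev-v(\omega_j))\cdot p\big].
$$

Substitute this into $\mathbb Ex_j=\mathbb E[v(\omega_j)\cdot p]-\mathbb EU_j$. Sum over $j$, subtract the delivery costs, and use $r\cdot p\ge0$. ∎

## Appendix B: Proof of Lemma 2

Since $\mathbb E\rho=1$, we have $T\ge1$ and $\mathbb E\rho^2\le T$. Hence $\mathbb E\xi_i^2\le4b^2T$, $|\mathbb E\xi_i|\le2b$ and $\xi_i-\mathbb E\xi_i\le4bT$.

Let $0<\tau\le1/(4bT)$. The inequality $e^u\le1+u+u^2$, valid for $u\le1$, gives $\mathbb Ee^{\tau X_i}\le e^{4nb^2T\tau^2}$. By Jensen's inequality, for $\eta\ge0$,

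$$
\mathbb E\max{}_i^+(X_i-n\eta)\le\frac1\tau\ln\Big(1+d\,e^{4nb^2T\tau^2-n\eta\tau}\Big).
$$

Choosing $\tau=\eta/(8b^2T)$ proves (4).

For (3), the case $d=0$ is trivial. Otherwise put $\eta=0$ and $M=\ln(d+1)$, so that the right side is at most $M/\tau+4nb^2T\tau$. If $TM\le n/4$, then $\tau=\sqrt{M/(nT)}/(2b)$ is admissible and gives $4b\sqrt{nTM}$. If $TM>n/4$, use $\max_i^+X_i\le b\sum_j(3+\rho(\omega_j))$. The expectation of the right side is $4bn\le8b\sqrt{nTM}$. ∎

## Appendix C: Proof of Lemma 3

Let $\nu$ be the product of the Bernoulli$(y_i)$ laws for $i\in H$. Let $\ell$ be its likelihood ratio with respect to the prior law of $s_H$. Then $\mathbb E_\nu\ln\ell=\sum_{i\in H}D(y_i\|q_i)\le L$, and

$$\operatorname{Var}_\nu(\ln\ell)=\sum_{i\in H:\,y_i>0}y_i(1-y_i)\lambda_i^2,$$

where $\lambda_i$ is given by the formula in (7).

Fix $i\in H$ with $y_i>0$, and let $f(u)=q_ie^{-u}/(1-q_i+q_ie^{-u})$. On $[0,\lambda_i]$, this function decreases from $q_i$ to $y_i$, and

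$$\frac d{du}D(f(u)\|q_i)=u\,f(u)(1-f(u))\ge u\,y_i(1-\overline q).$$

Integrating gives $D(y_i\|q_i)\ge\frac12(1-\overline q)y_i\lambda_i^2$. Hence $\operatorname{Var}_\nu(\ln\ell)\le2L/(1-\overline q)$.

By Chebyshev's inequality, the event

$$E=\Big\{\ln\ell\le L+\sqrt{\tfrac{2L}{(1-\overline q)\delta}}\Big\}$$

has $\nu(E)\ge1-\delta$. The density $\rho_1=\ell\,\mathbf 1_E/\nu(E)$ has the stated upper bound, and $\mathbb E[\rho_1s_i]=\nu(s_i=1\mid E)\le y_i/(1-\delta)$. ∎
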